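\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Price of Known Means in the Equivalence between\\ Regularized and Distributional Stochastic MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mai and Jaillet showed that regularized Markov decision processes (MDPs) are equivalent to MDPs whose reward noise has an ambiguous distribution. We determine what remains of this equivalence when the noise is uniformly integrable and has a known mean, as in their examples. A continuous concave regularizer has such a representation if and only if it satisfies a family of fractional subadditivity inequalities. These hold whenever the actions are substitutes, and they can fail as soon as there are three actions. We also find the exact cost of failure. Suppose that there are $n$ actions, the discount factor is $\gamma$, the regularizers pay at most $\rho$ for randomizing, and each noise mean may vary in an interval of length $B$. The best achievable value error, in the worst case over regularized MDPs and unbounded rewards, is then $((n-2)\rho-B)^+/(2(n-1)(1-\gamma))$. Hence the equivalence needs mean ambiguity exactly $(n-2)\rho$. Below this threshold, the policy error can reach $1-1/n$ in total variation. For a fixed Lipschitz regularizer that violates the inequalities, and action values in a large range $R$, a small Bellman error $\delta$ with known means takes noise variance $\Theta(R/\delta)$.
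\end{abstract}

\section{Introduction}

The optimal policies of a standard Markov decision process (MDP) can be taken to be deterministic, which is inconvenient both for exploration and for fitting observed behavior. Reinforcement learning usually deals with this by adding a concave function of the policy to the reward. Examples include the Shannon entropy \cite{Ziebart,Haarnoja} and the Tsallis entropy \cite{Lee}, and a general theory is given in \cite{Geist}.

Econometrics takes another route and adds random noise to the rewards \cite{Rust}. Mai and Jaillet \cite{MaiJaillet} connect the two through the \emph{distributional stochastic MDP} (DS-MDP), in which the noise follows the most favorable distribution in an ambiguity set. Building on Feng, Li and Wang \cite{Feng}, they prove that the DS-MDP and the regularized MDP (R-MDP) frameworks are equivalent, so that any regularizer can be read as ambiguous noise. In each of their three examples \cite[Proposition 3]{MaiJaillet}, the mean of the noise is known and its tails are controlled. The general theorem imposes neither condition. It allows the agent to be optimistic about the expected rewards themselves, and not only about the fluctuations around them.

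In this paper we ask whether the equivalence can be strengthened to noise with a known mean, and if not, how close one can come. Throughout, regularizers are continuous and concave, and the tail condition is uniform integrability. Our contributions are the following.
\begin{itemize}
\item[(i)] We characterize the R-MDPs that are equivalent to a DS-MDP with known means, or with means known to within $B$. The criterion is a family of inequalities for the regularizer. Half of their largest violation is exactly the best achievable uniform error in the Bellman update.
\item[(ii)] We show that, with at least three actions, the known-mean framework lies strictly between the stochastic and the regularized frameworks. It contains every regularizer under which actions are substitutes, with an explicit formula for the noise. It contains a quadratic regularizer exactly when the coefficients satisfy the triangle inequality.
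\item[(iii)] We find the exact worst-case trade-off between mean ambiguity and value error over all rewards. With $n$ actions, a full equivalence needs mean ambiguity equal to $n-2$ times the largest bonus for randomizing. With any less, there is an R-MDP on which every such model, for some reward, gives probability at most $1/n$ to an action that should be taken surely. For Lipschitz regularizers and bounded action values, we determine the order of the noise variance needed to make the error small.
\end{itemize}

The closest earlier result is that of \cite{Feng}. Their general representation uses noise equal to $-\infty$. Theorem 3 of their preprint obtains finite expectations for bounded regularizers, but places no condition on how the means vary. Known-mean representations are available for separable regularizers \cite{Natarajan,LiKuhn} and for the cross moment model \cite{Ahipasaoglu}. The impossibility results of \cite{Hofbauer,KimTewari,Jain} concern a single noise distribution. Their examples are separable, which is the case that ambiguity sets with given marginals handle. The dualities between regularized and robust MDPs \cite{Husain,Derman} perturb the expected reward itself. To our knowledge, neither a characterization nor a lower bound was known for general ambiguity sets with a common mean. Maxima over distributions with a common mean also occur in models of information acquisition \cite{ErginSarver,deOliveira}, where the data are preferences over menus.

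Two of our arguments adapt classical ideas about set functions. One is the linear programming duality of Bondareva and Shapley \cite{Bondareva,Shapley}, which identifies fractionally subadditive functions with maxima of additive ones \cite{Feige}. The other is the greedy construction that puts submodular functions in this class \cite{Edmonds,Lehmann}. The use of noise with one atom per action comes from \cite{Feng}.

Section \ref{sec:prelim} recalls the frameworks, and Section \ref{sec:KM} gives the characterization. Section \ref{sec:nested} places the known-mean framework among the others. Section \ref{sec:price} contains the worst-case bounds, and Section \ref{sec:conc} concludes. All proofs are in the appendix. We write $\Delta$ for the probability simplex in $\R^n$, $e_1,\dots,e_n$ for its vertices, $\one$ for the all-ones vector, $\TV(p,p')=\frac12\|p-p'\|_1$ and $x^+=\max\{x,0\}$.

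\section{Preliminaries}\label{sec:prelim}

Fix a finite state set $\cS$, an action set $\cA=\{1,\dots,n\}$ with $n\ge2$, transition probabilities $q(s'|s,a)$ and a discount factor $\gamma\in(0,1)$. Each model below is given by convex, monotone functions $G_s:\R^n\to\R$ with $G_s(w+t\one)=G_s(w)+t$. For a reward function $r\in\R^{\cS\times\cA}$, the value function $V$ and the action values $w_s$ are the unique solution of
\begin{equation}\label{eq:bellman}
V(s)=G_s(w_s),\qquad w_{sa}=r(a|s)+\gamma\sum_{s'}q(s'|s,a)V(s').
\end{equation}
The optimal policy at $s$ is $\nabla G_s(w_s)$. Where $G_s$ is not differentiable, we admit any subgradient. A state is \emph{absorbing} if every action returns to it with probability one.

\paragraph{Regularized MDPs.}
A \emph{regularizer} is a continuous concave function $\phi:\Delta\to\R$. An R-MDP has one regularizer $\phi_s$ per state, and $G_s=G_{\phi_s}$, where
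\[
G_\phi(w)=\max_{p\in\Delta}\{w\cdot p+\phi(p)\}.
\]
Convex duality gives $\phi(p)=\inf_w\{G_\phi(w)-w\cdot p\}$ on $\Delta$. We measure the strength of $\phi$ by its \emph{randomization bonus}
\[
\rho(\phi)=\max_{p\in\Delta}\Big\{\phi(p)-\sum_jp_j\phi(e_j)\Big\}.
\]
For the Shannon entropy it equals $\ln n$.

\paragraph{Stochastic and distributional stochastic MDPs.}
For a distribution $d$ on $\R^n$ with finite mean $\mu(d)$, and for a nonempty set $\Xi$ of such distributions, let
\[
G_d(w)=\E_{\eps\sim d}\Big[\max_a\{w_a+\eps_a\}\Big],\qquad G_\Xi(w)=\sup_{d\in\Xi}G_d(w).
\]
A stochastic MDP (S-MDP) has $G_s=G_{d_s}$. A DS-MDP has $G_s=G_{\Xi_s}$, assumed finite; see \cite[Theorem 1]{MaiJaillet}. We allow distributions with atoms, which only strengthens the lower bounds. Appendix \ref{app:density} treats densities.

\paragraph{Equivalence.}
Following \cite{MaiJaillet}, two models with the same $(\cS,\cA,q,\gamma)$ are \emph{equivalent} if, after a fixed shift of the rewards, they have the same value function and a common optimal policy for every reward function. One framework \emph{subsumes} another if it contains an equivalent of each model of the other. A fixed shift can be absorbed into the noise without affecting any condition below, so we omit it.

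\section{Distributional Stochastic MDPs with Known Means}\label{sec:KM}

We first specify the ambiguity sets to be studied.

\begin{definition}[Mean ambiguity]\label{def:adm}
Let $B\ge0$. A set $\Xi$ is \emph{$B$-admissible} if $\|\mu(d)-\mu(d')\|_\infty\le B$ for all $d,d'\in\Xi$, and $\Xi$ is uniformly integrable:
\[
\lim_{T\to\infty}\ \sup_{d\in\Xi}\ \E_{d}\big[\|\eps\|_\infty\,\mathbb{I}\{\|\eps\|_\infty>T\}\big]=0 .
\]
A DS-MDP is $B$-admissible if all its sets $\Xi_s$ are. A \emph{known-mean MDP} (KM-MDP) is a $0$-admissible DS-MDP.
\end{definition}

Any set with a common mean and uniformly bounded variances is $0$-admissible, and so is any set with prescribed integrable marginals. Thus the KM-MDP framework includes all S-MDPs and the three families in \cite[Proposition 3]{MaiJaillet}. Neither of the two requirements excludes any regularizer on its own (Appendix \ref{app:both}).

Our criterion compares a policy with the policies obtained by relabeling its actions. For a map $f:\cA\to\cA$, not necessarily injective, put $p^f=\sum_ip_ie_{f(i)}$. This policy draws $i$ from $p$ and plays $f(i)$.

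\begin{definition}[Balanced relabeling]
A random map $f:\cA\to\cA$ is \emph{balanced} with parameters $\theta\ge0$ and $\alpha\in\R^n_+$ if
\[
\Prob[f(i)=j]=\theta\,\mathbb{I}\{i=j\}+\alpha_j\qquad\text{for all }i,j\in\cA .
\]
In particular $\theta+\sum_j\alpha_j=1$. The \emph{defect} of a regularizer $\phi$ is
\begin{equation}\label{eq:defect}
D_B(\phi)=\max\Big\{\theta\phi(p)+\sum_j\alpha_j\big(\phi(e_j)-B\big)-\E_f[\phi(p^f)]\Big\},
\end{equation}
where the maximum is over all $p\in\Delta$ and all balanced random maps.
\end{definition}

A balanced map keeps each action with probability $\theta$ and otherwise redraws it from a fixed law, with arbitrary dependence between actions. One such map is the identity with probability $\theta$ and the constant $j$ with probability $\alpha_j$. The condition $D_0(\phi)=0$ says that this all-or-nothing map always minimizes $\E_f[\phi(p^f)]$ among maps with the same parameters. When $\alpha$ is supported on one action, the condition is fractional subadditivity in the set of actions that are kept.

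The maximum in \eqref{eq:defect} exists by compactness, and the identity map shows that $D_B(\phi)\ge0$. Since $\E_f[p^f]=\theta p+\alpha$, adding an affine function to $\phi$ does not change the defect. Moreover,
\begin{equation}\label{eq:lip}
|D_B(\phi)-D_B(\phi')|\le2\|\phi-\phi'\|_\infty .
\end{equation}
For an R-MDP $X$, define the best achievable value error
\[
\Err_B(X)=\inf_Y\ \sup_{r\in\R^{\cS\times\cA}}\ \|V^X_r-V^Y_r\|_\infty,
\]
where $Y$ ranges over the $B$-admissible DS-MDPs with the same $(\cS,\cA,q,\gamma)$.

\begin{theorem}\label{th:main}
Let $B\ge0$ and let $\phi$ be a regularizer.
\begin{itemize}
\item[(i)] Every $B$-admissible set $\Xi$ satisfies
$\sup_w(G_\Xi-G_\phi)(w)-\inf_w(G_\Xi-G_\phi)(w)\ge D_B(\phi)$.
\item[(ii)] If $D_B(\phi)=0$, then $G_\phi=G_\Xi$ for a $B$-admissible set $\Xi$ of distributions with at most $n$ atoms each.
\item[(iii)] The infimum of $\sup_w|G_\Xi(w)-G_\phi(w)|$ over $B$-admissible sets is $D_B(\phi)/2$. It is approached by finite sets.
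\item[(iv)] Let $X$ be an R-MDP and $D=\max_sD_B(\phi_s)$. Then $X$ is equivalent to a $B$-admissible DS-MDP if and only if $D=0$. In general,
\[
\frac{D}{2(1+\gamma)}\le\Err_B(X)\le\frac{D}{2(1-\gamma)},
\]
with equality on the right if $D$ is attained at an absorbing state.
\end{itemize}
\end{theorem}

Part (i) comes from an inequality that holds for each realization of the noise. Besides maxima, it has only a linear term in the noise, whose expectation is controlled by the means. Parts (ii) and (iii) use Farkas' lemma to show that there is no other obstruction.

\section{Nested Relation between Stochastic, Known-Mean and Regularized MDPs}\label{sec:nested}

We now use the criterion to locate the new framework, beginning with a sufficient condition. Say that $\phi$ has \emph{diminishing returns} if
\begin{equation}\label{eq:DR}
\phi(x+u+v)-\phi(x+v)\le\phi(x+u)-\phi(x)
\end{equation}
whenever $u=t(e_j-e_i)$ and $v=t'(e_j-e_k)$ for some actions $i,j,k$ and some $t,t'\ge0$, and all four points lie in $\Delta$. In words, moving probability to $j$ gains less once other probability has been moved to $j$.

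Say that $\phi$ is \emph{substitutable} if $G_\phi$ is submodular, that is,
\[
G_\phi(w\vee w')+G_\phi(w\wedge w')\le G_\phi(w)+G_\phi(w')
\]
for the coordinatewise maximum and minimum. For strictly concave $\phi$, this means that raising the value of one action never raises the probability of another, a property studied in \cite{Feng}.

\begin{proposition}\label{prop:subs}
Every substitutable regularizer has diminishing returns, and every regularizer with diminishing returns has $D_0(\phi)=0$. In that case $G_\phi=G_\Xi$ for the $0$-admissible set $\Xi=\{d_p:p\in\Delta\}$, where $d_p$ draws $i\sim p$ and sets
\[
\eps_j=\phi(p)+\frac{\phi(y^j_i)-\phi(y^j_{i-1})}{p_i}\quad(j\in\cA),\qquad
y_i^j=\sum_{k\le i}p_k\,e_j+\sum_{k>i}p_k\,e_k .
\]
\end{proposition}

The proposition needs neither separability nor smoothness, and each $d_p$ is computed from $O(n^2)$ values of $\phi$. For quadratic regularizers, diminishing returns is also necessary. Every quadratic on $\Delta$ is a linear function plus $\sum_{i<j}h_{ij}p_ip_j$, where $h$ is symmetric with zero diagonal.

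\begin{proposition}\label{prop:quad}
A quadratic regularizer has $D_0(\phi)=0$ if and only if $h_{ik}\le h_{ij}+h_{jk}$ for all $i,j,k$.
\end{proposition}

For example, the variance of a numerical action has $h_{ij}=(i-j)^2$, so it has no known-mean representation when $n\ge3$. Another example is the maximum mean discrepancy from a reference policy $\bar p$, which is used in offline reinforcement learning \cite{Kumar}. Its square gives the regularizer $-(p-\bar p)^\top K(p-\bar p)$, for which $h_{ij}=2(1-K_{ij})$ when $K_{ii}=1$. Let $0<\kappa<1$. The Laplace kernel $K_{ij}=\kappa^{|i-j|}$ always passes the test. The Gaussian kernel $K_{ij}=\kappa^{(i-j)^2}$ fails it if $n\ge3$ and $\kappa\ge0.55$, because then $1-\kappa^4>2(1-\kappa)$.

\begin{theorem}\label{th:nested}
If $n=2$, the KM-MDP and R-MDP frameworks are equivalent. If $n\ge3$, the R-MDP framework strictly subsumes the KM-MDP framework, which strictly subsumes the S-MDP framework. For $n\ge3$, the regularizers with $D_0(\phi)=0$ form a closed, nowhere dense subset of all regularizers in the uniform norm.
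\end{theorem}

\section{Worst-Case Bounds}\label{sec:price}

\subsection{Values}

The next theorem says exactly how much of the equivalence survives at each level of mean ambiguity.

\begin{theorem}\label{th:worst}
For every regularizer $\phi$ and every $B\ge0$,
\[
D_B(\phi)\le\frac{\big((n-2)\rho(\phi)-B\big)^+}{n-1}.
\]
Equality holds if $\phi$ vanishes on the relative boundary of $\Delta$, as does $\phi(p)=\rho\,n\,(p_1\cdots p_n)^{1/n}$ for $\rho\ge0$. Consequently, over all R-MDPs $X$ with $n$ actions, discount factor $\gamma$ and $\rho(\phi_s)\le\rho$ for all $s$,
\[
\max_X\ \Err_B(X)=\frac{\big((n-2)\rho-B\big)^+}{2(n-1)(1-\gamma)} .
\]
All these R-MDPs have $B$-admissible equivalents if and only if $B\ge(n-2)\rho$. For $\rho>0$, the supremum and the threshold are the same if the regularizers are required to be strictly concave.
\end{theorem}

For comparison, the standard MDP with rewards $r(a|s)+\phi_s(e_a)+\rho/2$ has error at most $\rho/(2(1-\gamma))$. In the worst case, the whole KM-MDP framework improves on this noise-free bound only by the factor $1-1/(n-1)$.

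\subsection{Policies}

An error in values need not affect a one-step choice. In an MDP, however, the value of one state determines the choices that lead to it.

\begin{theorem}\label{th:policy}
Let $\phi$ be a regularizer with $D=D_B(\phi)>0$. Consider the R-MDP with states $0,1,\dots,n$ in which action $a$ leads from state $0$ to the absorbing state $a$, with regularizers
\[
\phi_1=\dots=\phi_n=\phi,\qquad\phi_0(p)=\tau(1-\|p\|_2^2),\qquad0<\tau\le\frac{\gamma D}{8(1-\gamma)} .
\]
For every $B$-admissible DS-MDP there are a reward function and an action $k$ with the following property. Both models have a unique optimal policy at state $0$. The R-MDP takes $k$ there with probability $1$, and the DS-MDP takes $k$ with probability at most $1/n$.
\end{theorem}

By Theorem \ref{th:worst}, such examples exist with strictly concave regularizers of bonus at most $\rho$ whenever $B<(n-2)\rho$. The number $1/n$ cannot be replaced by a smaller one that is independent of $\gamma$ (Appendix \ref{app:sharp}).

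\subsection{Bounded rewards}

In Theorems \ref{th:worst} and \ref{th:policy}, the reward function is chosen after the ambiguity sets and may be large. On a bounded range, very rare shocks can equalize the means while barely changing the values. We now determine how much variance this takes.

Let $\sigma^2_\phi(\delta,R)$ be the infimum of $\sup_{d\in\Xi}\max_a\operatorname{Var}_d(\eps_a)$ over all sets $\Xi$ with a common mean such that $|G_\Xi-G_\phi|\le\delta$ on $[0,R]^n$. At an absorbing state, this is the requirement that the value error be at most $\delta/(1-\gamma)$ for all rewards in $[0,R]$.

\begin{theorem}\label{th:var}
Let $\phi$ be a regularizer with $\phi(e_j)=0$ for all $j$ and $|\phi(p)-\phi(p')|\le L\,\TV(p,p')$ for all $p,p'$. Put $D=D_0(\phi)$.
\begin{itemize}
\item[(i)] If $D=0$, then $\sigma_\phi^2(0,R)\le L^2$ for every $R$.
\item[(ii)] If $D>0$, $R\ge2L^2/D$ and $0<\delta\le D/12$, then
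\[
\frac{D^2}{64n}\cdot\frac R\delta\ \le\ \sigma^2_\phi(\delta,R)\ \le\ 3L^2\cdot\frac R\delta .
\]
\end{itemize}
\end{theorem}

The growth in (ii) is caused by the common mean. The proof shows that, if the means are free, variance $L^2/4$ suffices for an exact representation.

\section{Conclusion}\label{sec:conc}

For uniformly integrable noise and at least three actions, the equivalence between regularized and distributional stochastic MDPs depends on ambiguity about the expected rewards. The amount needed in the worst case is exactly $n-2$ times the randomization bonus. None is needed when actions are substitutes, and the defect decides every other case. The defect involves all $n^n$ relabelings, and we leave open the complexity of computing it. We also leave open the best dependence on $n$, $D$ and $L$ in Theorem \ref{th:var}.

\appendix
\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{th:main}}

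We begin with two lemmas, one for each direction.

\begin{lemma}\label{lem:point}
Let $f$ be balanced with parameters $\theta>0$ and $\alpha$. Assign a vector $v(f)\in\R^n$ to each value of $f$, and put $w_i=\theta^{-1}\E_f[v_{f(i)}(f)]$. Then, for every $p\in\Delta$ and every distribution $d$ with finite mean,
\[
\theta\,w\cdot p=\E_f[v(f)\cdot p^f]\qquad\text{and}\qquad\theta\,G_d(w)+\alpha\cdot\mu(d)\le\E_f[G_d(v(f))].
\]
\end{lemma}

\begin{proof}
The identity follows from the definition of $p^f$. For each fixed $\eps\in\R^n$ and each $i$,
\[
\E_f\Big[\max_j\{v_j(f)+\eps_j\}\Big]\ge\E_f\big[v_{f(i)}(f)+\eps_{f(i)}\big]=\theta(w_i+\eps_i)+\alpha\cdot\eps .
\]
Maximize over $i$ and integrate with respect to $d$.
\end{proof}

Let $\omega(t)=\max\{|\phi(p)-\phi(p')|:\TV(p,p')\le t\}$. This function is nondecreasing, and $\omega(t)\to\omega(0)=0$ as $t\to0$.

\begin{lemma}\label{lem:matrix}
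Put $c=D_B(\phi)$. For each $p\in\Delta$ there is a matrix $M\in\R^{n\times n}$ such that
\begin{itemize}
\item[(a)] $\sum_iM_{if(i)}\le\phi(p^f)+c$ for every map $f:\cA\to\cA$;
\item[(b)] $\tr M\ge\phi(p)$;
\item[(c)] $\sum_iM_{ij}\ge\phi(e_j)-B$ for every $j$;
\item[(d)] $|M_{ij}-p_i\tr M|\le\omega(p_i)$ for all $i,j$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that (a)--(c) have no solution. By Farkas' lemma there are nonnegative multipliers $\lambda_f,\theta,\alpha_j$ with
\[
\sum_{f:f(i)=j}\lambda_f=\theta\,\mathbb{I}\{i=j\}+\alpha_j\quad\text{for all }i,j
\]
and
\[
\sum_f\lambda_f\big(\phi(p^f)+c\big)<\theta\phi(p)+\sum_j\alpha_j\big(\phi(e_j)-B\big).
\]
If all $\lambda_f$ were zero, then $\theta$ and $\alpha$ would be zero and the strict inequality would fail. We may therefore normalize $\sum_f\lambda_f=1$. Then $\lambda$ is the law of a balanced map whose value in \eqref{eq:defect} exceeds $c$, a contradiction.

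Take a solution of (a)--(c). For $i=1,\dots,n$ in turn, replace row $i$ by
\[
M_{ij}\leftarrow\min_{f:f(i)=j}\Big\{\phi(p^f)+c-\sum_{k\ne i}M_{kf(k)}\Big\}\qquad(j\in\cA).
\]
This preserves (a). It lowers no entry, so it also preserves (b) and (c). Changing $f(i)$ alone moves $p^f$ by at most $p_i$ in total variation. Hence the entries of the new row differ from each other by at most $\omega(p_i)$, and later steps leave this row unchanged.

Finally, add the constant $p_i\tr M-M_{ii}$ to row $i$, for all $i$ simultaneously. These constants sum to zero, so the left sides of (a)--(c) do not change. Now $M_{ii}=p_i\tr M$, which gives (d).
\end{proof}

By (d), row $i$ of $M$ vanishes when $p_i=0$. Let $d_M$ be the law of the vector $(M_{ij}/p_i)_{j\in\cA}$ with $i\sim p$. Its mean is the vector of column sums of $M$, and
\begin{equation}\label{eq:GM}
G_{d_M}(w)=\sum_i\max_j\{p_iw_j+M_{ij}\}=\max_f\Big\{w\cdot p^f+\sum_iM_{if(i)}\Big\}.
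\end{equation}
Thus (a) and (b) give
\begin{equation}\label{eq:sandwich}
w\cdot p+\phi(p)\le G_{d_M}(w)\le G_\phi(w)+c\qquad\text{for all }w .
\end{equation}

\paragraph{Part (i).}
Let $\overline g$ and $\underline g$ be the supremum and the infimum of $G_\Xi-G_\phi$. They are finite because both functions are within a constant of $\max_aw_a$. With $Z_j=\max_{i\ne j}\eps_i-\eps_j$, we have
\begin{equation}\label{eq:tail}
G_d(te_j)-t=\mu_j(d)+\E_d[(Z_j-t)^+].
\end{equation}
By uniform integrability, the last term tends to $0$ uniformly over $\Xi$ as $t\to\infty$. On the other hand, $G_\Xi(te_j)-t\ge\phi(e_j)+\underline g$ for every $t$. Hence $\sup_d\mu_j(d)\ge\phi(e_j)+\underline g$, and so
\begin{equation}\label{eq:means}
\mu_j(d)\ge\phi(e_j)-B+\underline g\qquad\text{for all }d\in\Xi,\ j\in\cA .
\end{equation}

Fix $p$ and a balanced map $f$. We show that the expression in \eqref{eq:defect} is at most $\overline g-\underline g$. If $\theta=0$, concavity gives $\E_f[\phi(p^f)]\ge\sum_j\alpha_j\phi(e_j)$, so the expression is at most $0$.

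If $\theta>0$, fix $\eta>0$ and choose $v(f)$ with $G_\phi(v(f))\le v(f)\cdot p^f+\phi(p^f)+\eta$. Apply Lemma \ref{lem:point}, insert \eqref{eq:means}, and take the supremum over $d$. This gives the middle inequality in
\begin{align*}
\theta\,w\cdot p+\E_f[\phi(p^f)]+\eta+\overline g
&\ge\E_f[G_\Xi(v(f))]\\
&\ge\theta\,G_\Xi(w)+\sum_j\alpha_j\big(\phi(e_j)-B+\underline g\big)\\
&\ge\theta\,w\cdot p+\theta\phi(p)+\sum_j\alpha_j\big(\phi(e_j)-B\big)+\underline g .
\end{align*}
Cancel $\theta\,w\cdot p$ and let $\eta\to0$.

\paragraph{Part (ii).}
Here $c=0$. Let $\Xi$ contain one distribution $d_M$ for each $p\in\Delta$. By \eqref{eq:sandwich}, $G_\Xi=G_\phi$. Condition (c), together with (a) for constant maps, places $\mu_j(d_M)$ in $[\phi(e_j)-B,\phi(e_j)]$. Condition (b), together with (a) for the identity, gives $\tr M=\phi(p)$.

Put $N=\|\eps-\phi(p)\one\|_\infty$. By (d), $N\le\omega(p_i)/p_i$ when $i$ is drawn. So $N>T$ is possible only if $p_i<\omega(1)/T$, and
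\[
\E[N\,\mathbb{I}\{N>T\}]\le n\,\omega\big(\omega(1)/T\big).
\]
The right side does not depend on $p$ and tends to $0$. Since $\phi$ is bounded, $\Xi$ is uniformly integrable.

\paragraph{Part (iii).}
The lower bound follows from (i). For the upper bound, fix $\eta>0$. Let $P$ be the vertex set of a finite triangulation of $\Delta$ such that $\phi$ varies by at most $\eta$ on each cell. Writing a maximizer in the definition of $G_\phi(w)$ as a convex combination of the vertices of its cell, we get
\begin{equation}\label{eq:net}
\max_{p\in P}\{w\cdot p+\phi(p)\}\ge G_\phi(w)-\eta\qquad\text{for all }w .
\end{equation}

For each $p\in P\setminus\{e_1,\dots,e_n\}$, take $M$ from Lemma \ref{lem:matrix}. Every column $j$ has an entry $M_{ij}$ with $i\ne j$ and $p_i>0$. Lower that entry until the column sum equals $\phi(e_j)-B$. Conditions (a) and (b) and the zero rows are preserved, so \eqref{eq:sandwich} still holds.

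Let $\Xi$ consist of the resulting distributions $d_M$ and the point mass at $(\phi(e_j))_{j\in\cA}$. This set is finite and $B$-admissible. The point mass contributes the function $\max_j\{w_j+\phi(e_j)\}\le G_\phi(w)$, which accounts for the points $e_j$ in \eqref{eq:net}. Hence $G_\phi-\eta\le G_\Xi\le G_\phi+c$. Subtracting $c/2$ from every noise coordinate makes the error at most $c/2+\eta$.

\paragraph{Part (iv).}
Consider two models $(G_s)$ and $(G_s')$, and put $E=\max_s\sup_w|G_s(w)-G_s'(w)|$. Each of these functions is $1$-Lipschitz for $\|\cdot\|_\infty$. So \eqref{eq:bellman} gives $\|V-V'\|_\infty\le E+\gamma\|V-V'\|_\infty$ for every reward function.

Conversely, any vectors $(w_s)$ are the action values of the first model for the reward $r(a|s)=w_{sa}-\gamma\sum_{s'}q(s'|s,a)G_{s'}(w_{s'})$. If $(w_s')$ are the action values of the second model for this reward, then
\[
|G_s(w_s)-G_s'(w_s)|\le|V(s)-V'(s)|+\|w_s-w_s'\|_\infty\le(1+\gamma)\|V-V'\|_\infty .
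\]
Therefore
\begin{equation}\label{eq:transfer}
\frac E{1+\gamma}\le\sup_r\|V-V'\|_\infty\le\frac E{1-\gamma}.
\end{equation}
In particular, two models are equivalent exactly when $G_s=G_s'$ for all $s$. At an absorbing state, \eqref{eq:bellman} gives
\begin{equation}\label{eq:absorb}
V(s)=G_s\big(r(\cdot|s)\big)/(1-\gamma).
\end{equation}
All claims now follow by applying (i)--(iii) at each state. \qed

\subsection{Proof of Proposition \ref{prop:subs}}

The first claim is a form of the known fact that the conjugate of a submodular function is supermodular \cite[Chapter 8]{Murota}. We include the argument. Take $x,u,v$ as in \eqref{eq:DR}, and vectors $w,w'$ with $w_j=w_j'=0$. Put $\overline w=w\vee w'$ and $\underline w=w\wedge w'$. Then
\begin{align*}
&\big[G_\phi(w)-w\cdot(x+u)\big]+\big[G_\phi(w')-w'\cdot(x+v)\big]\\
&\qquad=G_\phi(w)+G_\phi(w')-(w+w')\cdot x+tw_i+t'w_k'\\
&\qquad\ge\big[G_\phi(\overline w)-\overline w\cdot x\big]+\big[G_\phi(\underline w)-\underline w\cdot(x+u+v)\big]\\
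&\qquad\ge\phi(x)+\phi(x+u+v).
\end{align*}
The normalization $w_j=w_j'=0$ loses nothing, by translation invariance. Taking the infimum over $w$ and $w'$ gives \eqref{eq:DR}.

Now assume \eqref{eq:DR}, fix $p$, and put $M_{ij}=p_i\phi(p)+\phi(y_i^j)-\phi(y_{i-1}^j)$. We have $y_0^j=p$, $y_n^j=e_j$ and $y_i^j-y_{i-1}^j=p_i(e_j-e_i)$. Hence $\tr M=\phi(p)$, column $j$ sums to $\phi(e_j)$, and conditions (b)--(d) of Lemma \ref{lem:matrix} hold with $B=0$.

To check (a) with $c=0$, fix a map $f$ and put $z_i=\sum_{k\le i}p_ke_{f(k)}+\sum_{k>i}p_ke_k$, so that $z_0=p$ and $z_n=p^f$. Fix $i$, and let $j=f(i)$ and $u=p_i(e_j-e_i)$. Then
\[
z_i=z_{i-1}+u,\qquad y_i^j=y_{i-1}^j+u,\qquad y_{i-1}^j=z_{i-1}+\sum_{k<i}p_k(e_j-e_{f(k)}).
\]
Add the terms of the last sum to $z_{i-1}$ one at a time. Each intermediate point lies in $\Delta$ and has mass at least $p_i$ on action $i$, so it stays in $\Delta$ when $u$ is added. Applying \eqref{eq:DR} at each step gives
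\[
\phi(y_i^j)-\phi(y_{i-1}^j)\le\phi(z_i)-\phi(z_{i-1}).
\]
Summing over $i$ yields $\sum_iM_{if(i)}\le\phi(p^f)$, which is (a).

Since $d_M=d_p$, the proof of Theorem \ref{th:main}(ii) shows that $\Xi$ is $0$-admissible and $G_\Xi=G_\phi$. Theorem \ref{th:main}(i) then gives $D_0(\phi)=0$. \qed

\subsection{Proof of Proposition \ref{prop:quad}}

For a quadratic regularizer, the left side of \eqref{eq:DR} minus the right side is $tt'(h_{ik}-h_{ij}-h_{jk})$. So the triangle inequality implies $D_0(\phi)=0$, by Proposition \ref{prop:subs}.

For the converse, concavity gives $h\ge0$, so only distinct $i,j,k$ need to be considered. With probability $1/2$, let $f$ send $i$ to $j$ and fix all other actions. Otherwise, let $f$ fix $i$ and send all other actions to $j$. This map is balanced with $\theta=1/2$ and $\alpha=e_j/2$. For $p=(e_i+e_k)/2$, the policy $p^f$ is $(e_j+e_k)/2$ or $(e_i+e_j)/2$. Hence $D_0(\phi)\ge(h_{ik}-h_{ij}-h_{jk})/8$. \qed

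\subsection{Proof of Theorem \ref{th:worst}}

Subtracting a linear function, we may assume that $\phi(e_j)=0$ for all $j$. Then $0\le\phi\le\rho(\phi)$. Let $f$ be balanced and put $t=1-\theta$. Since $\Prob[f(i)\ne i]=t-\alpha_i$, a union bound shows that $f$ is the identity with probability at least $(1-(n-1)t)^+$. The expression in \eqref{eq:defect} is therefore at most
\[
\big[1-t-(1-(n-1)t)^+\big]\phi(p)-tB\ \le\ \rho(\phi)\min\{(n-2)t,\ 1-t\}-tB .
\]
The right side is piecewise linear on $[0,1]$ and is maximized at $t=0$ or $t=1/(n-1)$. This proves the upper bound.

For equality, use the following random map:
\begin{equation}\label{eq:merge}
\text{draw $k$ uniformly from $\{1,\dots,n-1\}$, send $k$ to $n$, and fix all other actions.}
\end{equation}
It is balanced with $\theta=(n-2)/(n-1)$ and $\alpha=e_n/(n-1)$, and $p^f$ always has a zero coordinate. If $\phi$ vanishes on the boundary and $p$ maximizes $\phi$, the expression in \eqref{eq:defect} equals $((n-2)\rho(\phi)-B)/(n-1)$.

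The statements about MDPs follow from Theorem \ref{th:main}(iv). The extremal model has one state and the scaled geometric mean $\phi$ as its regularizer. Finally, for $\rho>0$ and $\eta\in(0,1)$, the regularizer $(1-\eta)\phi(p)+\eta\rho(1-\|p\|_2^2)$ is strictly concave and has bonus at most $\rho$. By \eqref{eq:lip}, its defect tends to $D_B(\phi)$ as $\eta\to0$. \qed

\subsection{Proof of Theorem \ref{th:nested}}

Let $\Xi$ be $0$-admissible. The convex function $G_\Xi$ is within a constant of $\max_aw_a$. So its conjugate $G_\Xi^*$ is bounded on $\Delta$ and infinite elsewhere. A lower semicontinuous convex function that is finite on a simplex is continuous on it \cite[Theorem 10.2]{Rockafellar}. Hence $\phi=-G_\Xi^*$ is a regularizer, and $G_\phi=G_\Xi$. Thus R-MDPs subsume KM-MDPs. By Theorem \ref{th:worst}, the converse holds exactly when $n=2$.

Every S-MDP is a KM-MDP. Every $G_d$ is submodular, because $w\mapsto\max_a\{w_a+\eps_a\}$ is. For $n\ge3$, let $\Xi$ consist of two mean-zero laws: that of $(ne_I-\one)/(n-1)$ with $I$ uniform on $\cA$, and that of $\pm(e_1-e_2)$ with a fair sign. For $\|w\|_\infty\le1/2$,
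\[
G_\Xi(w)=1+\max\Big\{\frac1n\sum_aw_a,\ \frac{w_1+w_2}2\Big\}.
\]
Take $w=(e_1-e_2)/2$ and $w'=-w$. Then
\[
G_\Xi(w\vee w')+G_\Xi(w\wedge w')=\frac52-\frac1n>2=G_\Xi(w)+G_\Xi(w').
\]
So $G_\Xi$ is not of the form $G_d$. By \eqref{eq:transfer}, a KM-MDP that uses $\Xi$ has no equivalent S-MDP.

The set $\{\phi:D_0(\phi)=0\}$ is closed by \eqref{eq:lip}. To see that its interior is empty for $n\ge3$, take any regularizer $\phi$, any $\eta>0$ and any $p\in\Delta$ with positive coordinates. The regularizer $\phi'(x)=\phi(x)+\eta\min_i(x_i/p_i)$ is within $\eta$ of $\phi$. The map \eqref{eq:merge} gives
\[
D_0(\phi')\ge\eta\,\frac{n-2}{n-1}+\Big[\theta\phi(p)+(1-\theta)\phi(e_n)-\E_f[\phi(p^f)]\Big].
\]
As $p\to e_n$, also $p^f\to e_n$, and the bracket tends to $0$. Hence $D_0(\phi')>0$ for a suitable $p$. \qed

\subsection{Proof of Theorem \ref{th:policy}}

Write $V,w$ for the R-MDP and $V',w'$ for the DS-MDP, and put $g=\gamma D/(2(1-\gamma))$. For $a\ge1$, \eqref{eq:absorb} shows that
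\[
x_a:=V(a)-V'(a)=\frac{(G_\phi-G_{\Xi_a})(r(\cdot|a))}{1-\gamma}.
\]
By Theorem \ref{th:main}(i), there are reward vectors $r_a^+$ and $r_a^-$ at state $a$ whose errors $x_a^+$ and $x_a^-$ satisfy $\gamma(x_a^+-x_a^-)\ge g$. A finite convex function is differentiable almost everywhere. So we can choose $z\in[0,g/2]^n$ such that $G_{\Xi_0}$ is differentiable at $z-\gamma x^-$. The gradient $\pi'$ there belongs to $\Delta$. Choose $k$ with $\pi_k'\le1/n$.

Use the rewards $r_k^+$ at state $k$ and $r_a^-$ at every other absorbing state $a$. This fixes $V'(1),\dots,V'(n)$. At state $0$, set
\[
r(a|0)=z_a-\gamma x_a^--\gamma V'(a).
\]
Then $w_0'=z-\gamma x^-$, so $\pi'$ is the unique optimal policy of the DS-MDP at state $0$.

In the R-MDP, $w_{0a}=z_a+\gamma(x_a-x_a^-)$. This is at least $g$ for $a=k$ and at most $g/2$ otherwise. Thus $w_{0k}-w_{0a}\ge g/2\ge2\tau$ for all $a\ne k$. Since $\phi_0(p)\le2\tau(1-p_k)$ and $\phi_0(e_k)=0$, the policy $e_k$ is optimal. It is unique by strict concavity. \qed

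\subsection{Proof of Theorem \ref{th:var}}

The assumptions give $0\le\phi(p)\le L(1-p_j)$ for all $p$ and $j$, and $\omega(t)\le Lt$. If $D=0$, the noise in the proof of Theorem \ref{th:main}(ii) satisfies $|\eps_j-\phi(p)|\le L$. This proves (i). We turn to (ii).

\paragraph{Lower bound.}
Let $\Xi$ have common mean $\mu$, variances at most $\sigma^2<\infty$, and error at most $\delta$ on $[0,R]^n$. Let $p$ and $f$ attain the maximum in \eqref{eq:defect}. Then $D\le\theta\phi(p)\le\theta L$. In particular $\theta\ge D/L$ and $R\ge2L\ge2D$.

We first show that some mean is low. At a point in the relative interior of $\Delta$, the coordinates of a supergradient of $\phi$ differ by at most $L$, as one sees by moving in the directions $e_j-e_i$. After adding multiples of $\one$ and passing to limits, every point of $\Delta$ has a supergradient in $[-L,0]^n$. We can therefore choose $v(f)\in[0,L]^n$ with $G_\phi(v(f))=v(f)\cdot p^f+\phi(p^f)$. The vector $w$ of Lemma \ref{lem:point} lies in $[0,L/\theta]^n\subseteq[0,R]^n$. That lemma gives
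\[
\alpha\cdot\mu\le\E_f[G_\Xi(v(f))]-\theta G_\Xi(w)\le\E_f[\phi(p^f)]-\theta\phi(p)+2\delta=-D+2\delta<0 .
\]
Since $\sum_j\alpha_j\le1$, some action $j$ has $m:=-\mu_j\ge D-2\delta$.

Next we show that this low mean must be offset on a rare event. For $t\ge L$ we have $G_\phi(te_i)=t$ for every $i$. Taking $t=L$ in \eqref{eq:tail} gives $\mu_i\le\delta$ for all $i$. Choose $d\in\Xi$ with $G_d(Re_j)\ge R-2\delta$. By \eqref{eq:tail},
\[
\E_d[(Z_j-R)^+]\ge m-2\delta,\qquad\E_d[(Z_j-L)^+]\le m+\delta .
\]
Subtracting, we obtain
\[
\beta:=\Prob_d[Z_j>R]\le\frac{3\delta}{R-L}\le\frac{6\delta}R\le\frac14 .
\]
Put $Y=\max_{i\ne j}(\eps_i-\mu_i)-(\eps_j-\mu_j)$. Then $Z_j\le Y+m+\delta$ and $Y^2\le2\sum_i(\eps_i-\mu_i)^2$. By the Cauchy--Schwarz inequality,
\[
m-2\delta\le\E_d[Z_j\,\mathbb{I}\{Z_j>R\}]\le\beta(m+\delta)+\sqrt{2n\sigma^2\beta}.
\]
It follows that
\[
\sqrt{2n\sigma^2\beta}\ge\frac{3m-9\delta}4\ge\frac{3D-15\delta}4\ge\frac{7D}{16}.
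\]
With $\beta\le6\delta/R$, this gives $\sigma^2\ge49D^2R/(3072\,n\delta)\ge D^2R/(64\,n\delta)$.

\paragraph{Upper bound.}
We start from a finite version of the construction in \cite{Feng}. For $p\in\Delta$, draw $I\sim p$ and put $\eps_j=\phi(p)-L\,\mathbb{I}\{j\ne I\}$. As in \eqref{eq:GM}, the expected maximum at $w$ is
\[
\max_f\Big\{w\cdot p^f+\phi(p)-L\sum_{i:f(i)\ne i}p_i\Big\}.
\]
By the Lipschitz condition, it lies between $w\cdot p+\phi(p)$ and $G_\phi(w)$. These laws therefore represent $G_\phi$ exactly. Their variances are at most $L^2/4$, and their means $\mu_j=\phi(p)-L(1-p_j)$ lie in $[-L,0]$.

To equalize the means, put $b=\delta/(2R)$. Let $\xi_1,\dots,\xi_n$ be independent Bernoulli($b$) variables, independent of $I$, and set
\[
\eps_j'=\eps_j-\xi_j(\mu_j+L)/b .
\]
For every $p$, each $\eps'_j$ has mean $-L$ and variance at most $L^2/4+L^2/b\le3L^2R/\delta$.

Since $\eps'\le\eps$, the maximum does not increase. For $w\in[0,R]^n$, the coordinates of $w+\eps$ differ by at most $R+L$. Condition on $I$ and fix a maximizing coordinate $a$. Nothing is lost if $\xi_a=0$. At most $R+L$ is lost if $\xi_a=1$ and some other $\xi_j$ is zero. At most $L/b$ is lost if all $\xi_j$ equal $1$. The expected loss is at most $b(R+L)+Lb^{n-1}\le2Rb=\delta$. \qed

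\section{Relevant Discussions}

\subsection{The two requirements in Definition \ref{def:adm}}\label{app:both}

Let $\phi$ be any regularizer and take $B=(n-2)\rho(\phi)$, so that $D_B(\phi)=0$. Theorem \ref{th:main}(ii) gives an exact, uniformly integrable representation whose means vary.

Alternatively, lower the column sums as in the proof of Theorem \ref{th:main}(iii), for every $p$ that is not a vertex of $\Delta$. The resulting laws have the common mean $(\phi(e_j)-B)_{j\in\cA}$. They represent $G_\phi$ exactly, by \eqref{eq:sandwich} and the continuity of $\phi$. When $D_0(\phi)>0$, this family cannot be uniformly integrable.

\subsection{Noise with a density}\label{app:density}

Adding a small independent uniform vector shows that Theorem \ref{th:main}(iii) also holds for distributions with densities. So does the exact representation for $B=0$, provided that $\phi$ is strictly concave.

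To see this, normalize $\phi(e_j)=0$, and let $m>0$ be the least value of $\phi$ at a midpoint of an edge of $\Delta$. If $\max_jp_j\le1/2$, then $p$ is a mixture of such midpoints. If $p_j>1/2$, then $p=(2p_j-1)e_j+\sum_{i\ne j}2p_i\,(e_i+e_j)/2$. In both cases $\phi(p)\ge m(1-\max_jp_j)$.

Let $U$ be uniform on $[-m/2,m/2]^n$, and let $p$ be the law of the index $I$ that maximizes $w+U$. For every $j$ we have $\E[U_I]=\E[U_I-U_j]\le m(1-p_j)$. Hence $\E[\max_a\{w_a+U_a\}]\le G_\phi(w)$.

Now replace each noise vector $\eps$ of the representation by all the vectors $(1-\eta)\eps+\eta U$, with $\eta\in(0,1)$ and $U$ independent of $\eps$. The new family has densities and is $0$-admissible. Its expected maxima are at most $G_\phi$ by convexity, and letting $\eta\to0$ shows that their supremum is $G_\phi$.

\subsection{The constant in Theorem \ref{th:policy}}\label{app:sharp}

Consider any R-MDP with $|\phi_s|\le C$ for all $s$. Compare it with the S-MDP whose noise is i.i.d.\ centered Gumbel of scale $T$, so that $G_s'(w)=T\ln\sum_ae^{w_a/T}$. We have $-C\le G_s'-G_s\le C+T\ln n$, and therefore
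\[
-\frac C{1-\gamma}\le V'-V\le\frac{C+T\ln n}{1-\gamma}.
\]
Suppose that the R-MDP takes action $k$ surely at state $s$. Then $w_{sa}-w_{sk}\le2C$ for all $a$, and so $w_{sa}'-w_{sk}'\le(2C+\gamma T\ln n)/(1-\gamma)$. The Gumbel model thus takes $k$ with probability at least
\[
n^{-1/(1-\gamma)}\exp\Big(-\frac{2C}{(1-\gamma)T}\Big).
\]
Letting $T\to\infty$ and then $\gamma\to0$, this tends to $1/n$.

\end{document}
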